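\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\rank}{rank}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mr}{\mathcal{M}_{\mathbf{r}}}
\newcommand{\R}{\mathbb{R}}

\title{Expressive power of recurrent networks from a single core}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor decompositions give one of the few settings in which the advantage of deep networks over shallow ones can be proved for almost all networks. For multiplicative recurrent networks this was done by Khrulkov, Novikov and Oseledets. They showed that almost every Tensor Train (TT) with an even number $d$ of modes of size $n$ and ranks at most $r$ has canonical rank at least $\min\{n,r\}^{d/2}$. Their proof combines the theory of irreducible varieties with an example whose cores change from step to step. In this paper we prove the same theorem with one core, given by the rule $\alpha+\beta=i$, and an argument from calculus. The core makes a matricization triangular, and the chain rule takes the place of irreducibility. Because the core is the same at every step, the proof also establishes their hypothesis on networks with shared weights.
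\end{abstract}

\section{Introduction}

A standard way to compare two neural architectures is to ask how wide one of them must be to compute what the other computes. \citet{cohen2016} turned this question into one about tensor ranks and answered it for a class of convolutional networks. \citet{kno2018} did so for recurrent networks with bilinear units. Their \emph{expressive power theorem} says that, outside a set of measure zero, a shallow network needs exponential width to reproduce such a recurrent network.

Proofs of this kind choose a determinant that vanishes for narrow shallow networks, show that it is nonzero for one deep network, and conclude that it is nonzero for almost all of them. We keep this plan and the odd--even determinant used in the earlier work, and we replace the other two steps. This paper makes three contributions.
\begin{enumerate}
\item We replace the example, which was defined by four cases and had alternating ranks, by a one-line formula valid for all cores (Sec.~\ref{sec:analysis}, Step~1).
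\item We pass from one example to almost every tensor by the chain rule and the implicit function theorem (Sec.~\ref{sec:analysis}, Step~2). We do not need to know that tensor trains form an algebraic set, that this set is irreducible, or that its proper algebraic subsets are null. The conclusion still concerns the measure on the \emph{tensors}, as in the original statement.
\item With no further argument we obtain Hypothesis~1 of \citet{kno2018}, the version for equal cores, which they checked numerically for $d=6$ (Theorem~\ref{thm:eq}).
\end{enumerate}

\section{Networks and Tensors}

We briefly recall the dictionary of \citet{cohen2016} and \citet{kno2018}; the proofs do not depend on it. A network reads inputs $\mathbf{z}_1,\dots,\mathbf{z}_d$, computes $n$ linearly independent features $F(\mathbf{z}_j)\in\R^n$ of each, and returns the score
$$
\langle \X,\; F(\mathbf{z}_1)\otimes\dots\otimes F(\mathbf{z}_d)\rangle .
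$$
The score function determines the weight tensor $\X$. A shallow network of width $R$ stores $\X$ as a sum of $R$ products. A recurrent network of width $r$ stores it as a tensor train, with one core for each update of the hidden state. A lower bound on the canonical rank of a tensor train is therefore a lower bound on the width of every equivalent shallow network.

\section{Reminder on tensor formats}\label{sec:formats}

All tensors are real and have $d=2k$ modes of size $n$. Indices start from zero, and we write $[m]=\{0,1,\dots,m-1\}$.

\subsection{Canonical}
The CP-rank $\rank_{CP}\X$ is the least $R$ for which there are vectors $\mathbf{v}_{j,\gamma}\in\R^n$ with
\begin{equation}\label{eq:cp}
\X^{i_1\dots i_d}=\sum_{\gamma=1}^{R}\mathbf{v}_{1,\gamma}^{i_1}\cdots\mathbf{v}_{d,\gamma}^{i_d}.
\end{equation}

\subsection{Tensor Train}
Let $P$ be the vector space of tuples $G=(G_1,\dots,G_d)$ of cores, where $G_1$ has size $1\times n\times r$, $G_d$ has size $r\times n\times 1$, and the others have size $r\times n\times r$. The tensor train \citep{oseledets2011} with cores $G$ is
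\begin{equation}\label{eq:tt}
\varphi(G)^{i_1\dots i_d}=\sum_{\alpha_1,\dots,\alpha_{d-1}\in[r]}\ \prod_{j=1}^{d}G_j^{\alpha_{j-1}\,i_j\,\alpha_j},
\qquad \alpha_0=\alpha_d=0 .
\end{equation}
Smaller cores can be padded with zeros, so $\Mr=\varphi(P)$ is exactly the set of tensors whose TT-ranks are all at most $r$.

\subsection{Lebesgue measure}\label{sec:measure}
Let $\M$ be the image of a polynomial map, such as $\Mr$, and let $D$ be its dimension. Its Lebesgue measure $\mu$ is the $D$-dimensional volume, which is computed in local coordinates as follows. Call a relatively open set $V\subset\M$ a \emph{patch} if it is the graph of a $C^\infty$ function over an open subset of $\R^D$. That is, some $D$ entries $u(\X)$ serve as coordinates on $V$, and the other entries are smooth functions of them. Countably many patches cover $\M$ apart from a set of lower dimension, which has no volume.\footnote{This is used only to say what $\mu$ is. It holds for every semialgebraic set, reducible or not. Such a set is a finite disjoint union of smooth semialgebraic submanifolds $C$, and $\dim(\overline{C}\setminus C)<\dim C$ \citep[Propositions 2.9.10 and 2.8.13]{bcr1998}. Discard the pieces of dimension less than $D$ and all the sets $\overline{C}\setminus C$.} Thus $\mu(S)=0$ means that $u(S\cap V)$ is a null subset of $\R^D$ for every patch $V$.

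\section{Theoretical Analysis}\label{sec:analysis}

Put $q=\min\{n,r\}$. For a tensor $\X$, let $A(\X)$ be the $q^k\times q^k$ matrix with entries
$$
A(\X)^{xy}=\X^{x_1y_1x_2y_2\dots x_ky_k},\qquad x,y\in[q]^k,
$$
where rows and columns are in lexicographic order. We begin with the usual matricization bound.

\begin{lemma}\label{lem:cp}
If $\rank_{CP}\X<q^k$, then $\det A(\X)=0$.
\end{lemma}
\begin{proof}
Each summand of \eqref{eq:cp} contributes to $A(\X)^{xy}$ a function of $x$ times a function of $y$. Hence $A(\X)$ is a sum of fewer than $q^k$ matrices of rank at most one.
\end{proof}

We can now prove the expressive power theorem.

\begin{theorem}[\citealp{kno2018}, Theorem 1]\label{thm:main}
For even $d$, the set
$$
B=\{\X\in\Mr:\ \rank_{CP}\X<q^{d/2}\}
$$
has $\mu(B)=0$.
\end{theorem}

\begin{proof}
Consider the polynomial $p(G)=\det A(\varphi(G))$ on $P$.

\emph{Step 1: $p$ is not the zero polynomial.} Define all the cores by one rule:
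\begin{equation}\label{eq:core}
H_j^{\alpha\, i\,\beta}=1\ \text{ if }\alpha+\beta=i,\qquad H_j^{\alpha\, i\,\beta}=0\ \text{ otherwise.}
\end{equation}
By \eqref{eq:tt}, the entry $A(\varphi(H))^{xy}$ counts the sequences $\alpha_0,\dots,\alpha_d\in[r]$ with $\alpha_0=\alpha_d=0$ and
$$
\alpha_{2j-2}+\alpha_{2j-1}=x_j,\qquad \alpha_{2j-1}+\alpha_{2j}=y_j\qquad(j=1,\dots,k).
$$
Subtracting gives $\alpha_{2j}=\alpha_{2j-2}+y_j-x_j$. If $x=y$, there is exactly one sequence, namely $(0,x_1,0,x_2,\dots,x_k,0)$. If $x$ and $y$ first differ at position $j$, then $\alpha_{2j}=y_j-x_j$, so there is no sequence when $x_j>y_j$. The matrix is therefore upper triangular with unit diagonal, and $p(H)=1$.

\emph{Step 2: $\det A$ is nonzero almost everywhere on $\Mr$.} On a patch $V$ write $\det A(\X)=f(u(\X))$ with $f$ smooth. Then
$$
p=f\circ u\circ\varphi\qquad\text{on the open set }\varphi^{-1}(V)\subset P .
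$$
Let $w$ be a zero of $f$, and choose $G\in\varphi^{-1}(V)$ with $u(\varphi(G))=w$. If the partial derivatives of $f$ of all orders vanished at $w$, then by the chain rule those of $p$ would vanish at $G$. This is impossible for a nonzero polynomial. By looking at a nonvanishing derivative of lowest order, we find a partial derivative $g$ of $f$ (possibly $f$ itself) with
$$
g(w)=0,\qquad \nabla g(w)\neq0 .
$$
There are countably many choices of $g$, and by the implicit function theorem each set $\{g=0,\ \nabla g\ne0\}$ is a smooth hypersurface in $\R^D$. So the zeros of $f$ form a null set. By Lemma~\ref{lem:cp} this set contains $u(B\cap V)$, and hence $\mu(B)=0$.
\end{proof}

The same argument covers random weights. Applying the end of Step~2 directly to $p$ shows that $\{p=0\}$ is null in $P$. The rank bound therefore holds with probability one when the cores are drawn from any distribution with a density on $P$. Table~\ref{tab:comp} compares the two proofs.

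\begin{table}[h]
\centering
\caption{Ingredients of the original proof and of the present one.}
\label{tab:comp}
\begin{tabular}{p{2.5cm}p{4.3cm}p{4.1cm}}
\toprule
 & \textbf{Original proof} & \textbf{This paper}\\
\midrule
Rank bound & odd--even matricization & the same\\
Example & four cases, ranks $(r,1,\dots,1,r)$ & the rule $\alpha+\beta=i$\\
From one tensor to almost all & $\Mr$ is an irreducible variety; its proper algebraic subsets are null & chain rule; implicit function theorem\\
Equal cores & stated as a hypothesis & same proof\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{The network behind the example}
On one-hot features, the network \eqref{eq:core} keeps a single integer $\alpha$ in memory, initially $0$. When it reads the symbol $i$, it replaces $\alpha$ by $i-\alpha$. It returns $1$ if $\alpha$ always stays in $[r]$ and ends at $0$, and it returns $0$ otherwise. Triangularity comes from the fact that $\alpha$ may not become negative. For $d=4$ and $n=r=2$, with rows and columns ordered as $00,01,10,11$, we get
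$$
A(\varphi(H))=\begin{pmatrix}1&0&0&0\\0&1&1&0\\0&0&1&0\\0&0&0&1\end{pmatrix}.
$$

\paragraph{Equal TT-cores}
Recurrent networks normally apply the same unit at every step. Let $P^{eq}\subset P$ be the linear subspace defined by $G_2=\dots=G_{d-1}$. Let $\Mr^{eq}=\varphi(P^{eq})$ be the set of tensor trains with equal cores, and let $\mu^{eq}$ be its own Lebesgue measure, as in Sec.~\ref{sec:measure}. The next statement is Hypothesis~1 of \citet{kno2018}.

\begin{theorem}\label{thm:eq}
For even $d$,
$$
\mu^{eq}\bigl(\{\X\in\Mr^{eq}:\ \rank_{CP}\X<q^{d/2}\}\bigr)=0 .
$$
\end{theorem}
\begin{proof}
The proof of Theorem~\ref{thm:main} uses only that $P$ is a vector space containing $H$ and that $\Mr=\varphi(P)$. Rule \eqref{eq:core} does not depend on $j$, so $H\in P^{eq}$, and the proof applies to $P^{eq}$ word for word.
\end{proof}

\section{Related work}

The closest work is \citet{kno2018}, to which Theorem~\ref{thm:main} and the statement of Theorem~\ref{thm:eq} are due. Their example is the product $\delta_{i_1i_2}\delta_{i_3i_4}\cdots\delta_{i_{d-1}i_d}$. It would also serve in Step~1 for Theorem~\ref{thm:main}, but their cores for it are not equal. \citet{buczynska2018} extends the generic lower bound to arbitrary binary trees, using product examples and semicontinuity of rank on the variety of tensor network states.

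The use of an odd--even matricization and a single example in this subject goes back to \citet{cohen2016}, who treat convolutional networks with and without weight sharing. They measure exceptional sets in the space of weights, as do \citet{levine2017} for deep recurrent networks. There it is enough that a nonzero polynomial is nonzero almost everywhere. That fact does not immediately give Theorem~\ref{thm:main}, since a map that lowers dimension can send a null set to a set of positive measure.

Our two steps also use known material. The core \eqref{eq:core} is the classical structure tensor of polynomial multiplication, whose slices are Hankel matrices. Covering a zero set by the hypersurfaces $\{g=0,\ \nabla g\neq0\}$ is the argument that \citet{mityagin2015} gives for analytic functions. What we add is that this core makes $A$ triangular, and that the finite order of vanishing needed for the covering can be read off from the parametrization $\varphi$.

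Weight sharing can lower the rank of this matricization. If the train is closed into a ring with one shared core and $n=r=2$, the odd--even rank is at most $\frac34\,2^{d/2}$ for all even $d\ge4$ \citep[Theorem I.5]{glw2018}. \citet{kho2019} prove a lower bound for recurrent networks with rectifier nonlinearities and support its shared version numerically. We are not aware of an earlier proof of Theorem~\ref{thm:eq}.

\section{Conclusion}

We have derived the expressive power theorem for tensor trains from one triangular matrix and elementary calculus, with the original bound and the original measure. The same proof covers shared weights. Like the original, it gives no estimate of how well a narrower shallow network can approximate a typical recurrent one, and it does not apply to units with nonlinear activations. A natural next question is whether the core \eqref{eq:core} can be adapted to rectifier networks with shared weights.

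\end{document}
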